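# What Ranking Augmentation Estimates: Collapse and Phase Transitions in Plackett-Luce Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of $k$ Plackett-Luce models fitted to $m$-way rankings that have been padded to length $N$ with unannotated generated responses, placed last. This augmentation was recently proposed to recover heterogeneous preferences from short rankings. We ask what it estimates given unlimited data. First, the augmented mixture can be misspecified after a single generated response, for every $k$. Second, for independently sampled candidates with informative rankings, the best mixture of $k\ge2$ clusters beats a model that never sees the rankings by only $\Theta(\min\{k/N,1\})$. For fixed $k$ and growing $N$, every cluster of non-vanishing weight collapses onto that model, whatever the annotators prefer. Third, we determine the limiting optimal likelihood when $k$ lies between consecutive powers of $N$, in terms of a Poisson urn. Even for one Plackett-Luce annotator, it can have exactly $m$ phase transitions, at $k\asymp N,N^2,\dots,N^m$, and it stays below the Bayes value throughout.

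## 1 Introduction

We study what a mixture of ranking models learns when its training rankings are lengthened with responses that nobody annotated. Mixtures of Plackett-Luce (PL) models are a standard description of annotators who disagree. However, $k\ge 2$ components are not identifiable from rankings of $m\le 2k-1$ alternatives (Zhao et al., 2016), and alignment datasets often have $m\le4$.

The MoPLEx algorithm of Li et al. (2026) responds by sampling extra responses from a base model. It places them below the annotated ones and maximizes the likelihood of the resulting top-$m$ lists. The supporting identifiability statement concerns a distribution over *all* top-$m$ lists of the enlarged set. Augmentation never produces that distribution, since no generated response ever appears in the top $m$. This leaves a basic question: **what does the augmented likelihood estimate, and what does it use its clusters for?**

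The key difficulty is that the order of a PL list enters its probability only through the denominators, and the generated responses swamp those denominators. A cluster notices the order only if an annotated response holds a sizable share of the total weight. Such a response must belong to a set of probability $O(1/N)$. Among $k$ such sets, one can be expected to contain $j$ of the annotated responses only when $k\gtrsim N^j$.

This work turns that observation into a phase diagram.

- **Few clusters.** When $k\ll N$, the E-step asymptotically ignores the ranking (Proposition 2). For fixed $k$, the optimal value becomes that of a topic model for the unordered candidates (Theorem 4). If one policy wrote the candidates, all clusters of non-vanishing weight learn that policy's likelihood ratio (Theorem 3). For example, two annotator groups with opposite tastes in length are both assigned the taste implied by that ratio.
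- **Many clusters.** When $N^j\ll k\ll N^{j+1}$, the optimal value converges to a constant $v_j$ (Theorem 4). These constants can increase strictly up to $j=m$ even when all annotators share one PL model (Theorem 5). A likelihood gain from extra clusters is therefore not evidence of heterogeneous preferences.

The annotated candidates may be much better than the generated ones. We only require their likelihood ratio to be bounded as $N$ grows.

## 2 Preliminaries

Fix a prompt and an integer $m\ge2$. Generated responses have an atomless law $\pi$ on a standard Borel space $\mathcal Y$. All densities are relative to $\pi$ or $\pi^m$.

An annotated ranking $\mathbf y=(y_1,\dots,y_m)$, listed best first, has law $D$ with density $g\le\Gamma$. Augmentation appends $y_{m+1},\dots,y_N$, drawn i.i.d. from $\pi$ independently of $\mathbf y$.

**Augmented mixtures.** A cluster is a measurable function $w=e^r:\mathcal Y\to(0,\infty)$, where $r$ is its score. The augmented probability of Li et al. (2026) is
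$$P_w=\prod_{t=1}^m\frac{w(y_t)}{\sum_{l=t}^N w(y_l)}.\tag{1}$$
For a mixture $\Theta=(\alpha_c,w_c)_{c\le k}$ and $(N)_m=N!/(N-m)!$, define
$$H_\Theta=(N)_m\sum_c\alpha_cP_{w_c},\qquad L_N(\Theta)=\mathbb E\log H_\Theta,\qquad V_N(k)=\sup_\Theta L_N(\Theta).$$
The factor $(N)_m$ gives constant scores the value zero.

**Data collection.** The data are *sampled from $q$* if the $m$ candidates are drawn i.i.d. from a density $q$ with $1/\kappa\le q\le\kappa$, and are then ordered by an arbitrary random rule. Equivalently, the average of $g$ over permutations of its arguments is $q^{\otimes m}$. Such data are *informative* if the density of the winner $y_1$ is not $q$. For instance, a PL annotator with a non-constant score gives informative data.

We write $L_N^0$ for the value of the single cluster $w=q$. This model is defined without reference to the annotators.

**Problem statement.** We aim to determine $V_N(k)$, and the mixtures that approach it, as $N$ and $k$ vary.

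## 3 Misspecification of Augmented Mixtures

This section shows that adding clusters cannot make the augmented model correct. The benchmark is $I=\mathbb E_D\log g$.

Given the unordered $N$ responses, the true probability of the annotated list is $g(\mathbf y)/((N)_m\bar g)$, where $\bar g$ is the average of $g$ over all $(N)_m$ lists. For sampled data, $\bar g\to1$ by the law of large numbers, and $\log\bar g$ is bounded. So the value of the Bayes predictor tends to $I$. If $q=1$, it equals $I$ for every $N$.

**Proposition 1.** *For informative data, there is $c_0>0$ such that $V_N(k)\le I-c_0$ for all $N>m$ and all $k$.*

Suppose that $q=1$ and the annotators follow a mixture of $k$ PL models. Then $V_m(k)=I$, so for informative data one generated response turns a correct model into an incorrect one.

The idea is that, given the arrival time of the first unranked response, the top $m$ responses form an i.i.d. sample. Any preference among them therefore forces a correlation that independently drawn candidates lack. The proof is in Appendix A.3.

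## 4 Our Analysis

We first treat mixtures with few clusters, and then allow polynomially many.

### 4.1 Collapse of the clusters

Let $p_i^c=w_c(y_i)/\sum_{l\le N}w_c(y_l)$. The E-step computes responsibilities $\gamma_c\propto\alpha_cP_{w_c}$. We compare them with $\gamma_c^0\propto\alpha_c\prod_{t\le m}p_t^c$, which do not change when the ranking is permuted.

**Proposition 2.** *For every $D$ with $g\le\Gamma$ and every mixture of $k$ clusters,*
$$\mathbb E\,\mathrm{TV}(\gamma,\gamma^0)\le\binom m2\frac{\Gamma k}{N-m+1}.$$

Next, we describe the optimum. For independent $y,y'\sim\pi$, let
$$d(w)=\mathbb E\left|\frac{w(y)}{w(y)+w(y')}-\frac{q(y)}{q(y)+q(y')}\right|.$$
For a reward $f:\mathcal Y\to[0,1]$, let $b(w,f)$ be the expected reward of the response that cluster $w$ ranks first among $N$ samples from $\pi$.

**Theorem 3.** *Let the data be sampled from $q$. There are $C$ and $N_0$, depending only on $m$ and $\kappa$, such that the following hold for $N\ge N_0$.*

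1. *$V_N(k)-L_N^0\le Ck/N$ for every $k$, and $V_N(1)-L_N^0\le C/N^2$.*
2. *If $L_N(\Theta)\ge L_N^0$, then for every reward $f$,*
$$\max_c\alpha_c\,d(w_c)^2\le C\sqrt{k/N},\qquad \sum_c\alpha_c\big(b(w_c,f)-b(q,f)\big)^2\le C\sqrt{k/N}.$$

*If the data are informative, there is also $c_0>0$, depending on $D$, such that:*

3. *$V_N(k)-L_N^0\ge c_0\min\{k/N,1\}$ for all sufficiently large $N$ and all $k\ge2$.*

Part 2 covers every mixture that matches the annotation-free model, so it does not require global optimization. It also shows that the true mixture eventually scores below that model, unless all its clusters are proportional to $q$.

The clusters that attain the rate in part 3 have no connection to annotator groups. Apart from one copy of $q$, each has weight of order $1/N$ and memorizes a set of likely winners of probability of order $1/N$. The proofs are in Appendices A.4 and A.5.

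### 4.2 Phase transitions in the number of clusters

For fixed $k$, the limit will be
$$\ell_k=\sup\ \mathbb E_D\log\sum_{c\le k}\alpha_c\prod_{t\le m}\varphi_c(y_t),$$
where the supremum is over weights $\alpha_c$ and probability densities $\varphi_c$. This quantity depends only on the law of the unordered candidates.

For growing $k$, we need a richer limit. An *urn* $\xi=(\varphi,\Lambda)$ consists of a probability density $\varphi$ and a finite measure $\Lambda(dy,da)=\pi(dy)\Lambda_y(da)$ on $\mathcal Y\times(0,\infty)$. It contains:

- a Poisson process of *balls* with intensity $\Lambda$, each with a label $y$ and a mass $a$;
- a *reservoir* of mass one.

We draw $m$ times, in proportion to mass. A drawn ball reveals its label and is removed. The reservoir emits a fresh label from $\varphi$ and stays in the urn.

Let $h_\xi^j$ be the sub-probability density of the $m$ labels on the event that at most $j$ balls are drawn. Let $\mathcal H_j$ be the set of finite convex combinations of these densities, and put
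$$v_j=\sup_{h\in\mathcal H_j}\mathbb E_D\log h.$$

**Theorem 4.** *Let $D$ have a bounded density, and let $N\to\infty$.*

1. *For fixed $k$, $V_N(k)\to\ell_k$.*
2. *Let $0\le j\le m$ and $k/N^j\to\infty$. If $j<m$, suppose also that $k/N^{j+1}\to0$. Then $V_N(k)\to v_j$.*

The upper bound rests on an approximation that is uniform over all score functions: every cluster behaves like an urn whose balls come from a set of probability $O(1/N)$. The lower bound simulates a given urn by independent random clusters. The proof is in Appendix A.6.

Finally, we show that every transition occurs. Call the data *graded* if there is a finite partition of $\mathcal Y$ such that $g$ is a positive constant on each product of cells.

**Theorem 5.** *For informative graded data,*
$$m\int q\log q\,d\pi=v_0<v_1<\dots<v_m<I.$$

This applies, for example, to $q=1$ and one PL annotator whose score takes two values, each with positive probability. The true number of clusters is one, yet the augmented likelihood keeps improving by constant amounts until $k$ passes $N^m$. The proof is in Appendix A.7.

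## 5 Related Work

Identifiability of PL mixtures has been studied for full rankings (Zhao et al., 2016), for partial orders (Zhao and Xia, 2019), and for generic parameters (Zhang et al., 2022). In these works, the observations come from the model. Objective (1) for mixtures is due to Li et al. (2026), who describe the bottom placement as an approximation. Our results quantify its effect and do not use their identifiability proposition.

Another line of work concerns negative sampling. For $m=k=1$, (1) is the ranking version of noise-contrastive estimation. Ma and Collins (2018) prove its consistency for any number of negatives, which in our notation means $w\propto q$. Wang and Isola (2020) compute the limit of the contrastive loss with infinitely many negatives. The pointwise limit behind Theorem 4(1) is the same law-of-large-numbers calculation, and we claim no novelty for it. The ranked-positive loss of Hoffmann et al. (2022), with one positive per rank and equal temperatures, is the case $k=1$ of our objective. These works do not treat mixtures, which are responsible for both the rate $k/N$ and the transitions.

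Our proofs borrow several ideas. Size-biased sampling from Poisson atoms underlies nonparametric PL models (Caron et al., 2014), and Pitman and Tran (2015) study size-biased orders of i.i.d. weights. The comparison of sampling with and without replacement follows Diaconis and Freedman (1980). The random clusters are a soft-covering construction in the spirit of Wyner (1975).

## 6 Conclusion

This paper determines the large-$N$ behavior of augmented PL mixtures. With few clusters, the objective models which responses were shown to the annotators. It recovers a constant amount of information about their order only once $k$ is of order $N$. Further gains arrive at $k\asymp N^2,\dots,N^m$, even in a homogeneous population.

## Limitations and Future Works

First, we analyze the exact population objective for one prompt, without the gradient approximation in MoPLEx. Our constants are not optimized, and the results do not contradict the experiments of Li et al., which use $N\le32$. Score differences that vanish in size could also keep useful signs.

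Second, bounded density matters. Suppose that the annotated responses lie in a $\pi$-null set. Sending all other scores to $-\infty$ then raises (1) to the unaugmented probability, and augmentation has no effect in that limit.

Third, the upper bounds apply to any class of scores, while the lower bounds need a class that can memorize small sets. The exact behavior in the windows $k\asymp N^j$ remains open.

## A Omitted Technical Materials

### A.1 Notations

Let $h_\Theta(\mathbf y)=\mathbb E[H_\Theta\mid\mathbf y]$, written $h_w$ for one cluster. This is the probability density of the top-$m$ list when $\Theta$ ranks $N$ i.i.d. samples from $\pi$. By Jensen's inequality,
$$L_N(\Theta)\le\mathbb E_D\log h_\Theta=I-\mathrm{KL}(g\,\|\,h_\Theta).\tag{2}$$
We use Pinsker's inequality in the form $\mathrm{KL}\ge2\,\mathrm{TV}^2$. Constants $C$ may change between lines, but never depend on $N$ or $k$.

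### A.2 Preliminaries

We use two standard facts.

**Arrival times.** A PL ranking is the order of arrival of independent exponential clocks with rates $w(y_i)$. Likewise, the draws from an urn are the first arrivals of a marked Poisson process. In that process, each ball has a clock whose rate is its mass, and the reservoir emits at rate one. For i.i.d. responses and for urns alike, given the time of arrival $s+1$, the first $s$ arrivals in random order are i.i.d. Each is distributed as an arrival conditioned to precede that time.

**Urn densities.** Let $J\subseteq[m]$ be the positions at which balls are drawn. Let $\omega$ be the remaining balls, with total mass $B$. The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) says that an expected sum over distinct Poisson points is an integral against the intensity, with the remaining points again Poisson. It gives the following density for $(\mathbf y,J,\omega)$, relative to $\pi^m$, counting measure, and the Poisson law:
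$$\prod_{t\notin J}\varphi(y_t)\int\frac{\prod_{t\in J}a_t\,\Lambda_{y_t}(da_t)}{\prod_{t=1}^m\big(1+B+\sum_{l\in J,\,l\ge t}a_l\big)}.\tag{3}$$
Averaging over $\omega$ and summing over $|J|\le j$ gives $h_\xi^j$. In particular, $h_\xi^0\le\varphi^{\otimes m}$, and $1\in\mathcal H_j$.

The first lemma transfers approximation in $L^1$ to log-likelihoods.

**Lemma 6.** *Let $h,h'$ be sub-probability densities and $0<\eta\le1/2$. Put $h'_\eta=(1-\eta)h'+\eta$. For any set $G$ with $D(G^c)=\varepsilon$,*
$$\mathbb E_D\log h\le\mathbb E_D\log h'_\eta+2\eta+\frac\Gamma\eta\int_G(h-h')_++\varepsilon\log\frac\Gamma{\eta\varepsilon},$$
*where the last term is zero if $\varepsilon=0$.*

*Proof.* On $G$, use $\log(h/h'_\eta)\le h/h'_\eta-1\le2\eta+(h-h')_+/\eta$. On $G^c$, use $h/h'_\eta\le h/\eta$, Jensen's inequality, and $\mathbb E_Dh\le\Gamma$. ∎

The second lemma approximates every cluster by an urn.

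**Lemma 7.** *For each $\delta\in(0,1)$ there are $K$ and $N_1$ with the following property. For every $N\ge N_1$ and every $w$, there are a set $A$ with $\pi(A)=K/N$ and an urn $\xi$ with $\mathrm{TV}(h_w,h_\xi^m)\le\delta$. The balls of $\xi$ have labels in $A$, and its reservoir emits labels outside $A$.*

*Proof.* Since $\pi$ is atomless, we can choose $A$ of measure $K/N$ and $\theta>0$ with $w\ge\theta$ on $A$ and $w\le\theta$ off $A$. Rescale $w$ and $\theta$ so that $\int_{A^c}w\,d\pi=1/N$. Let $\varphi=Nw1_{A^c}$, and let $\Lambda$ be the image of $N\pi|_A$ under $y\mapsto(y,w(y))$. Now $\mathbf y$ determines $J$, and (3) becomes
$$F(\mathbf y,\omega)=N^m\prod_{t=1}^m\frac{w(y_t)}{1+B+\sum_{l=t}^mw(y_l)1_A(y_l)}.$$

Next, let $w$ rank $N$ samples from $\pi$. Let $\omega$ consist of the responses outside the top $m$ that lie in $A$, and put $s=|\omega|$. Relative to the same measure, $(\mathbf y,\omega)$ has density
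$$F'(\mathbf y,\omega)=\beta_N(s)\,(N)_m\,\mathbb E_Z\prod_{t=1}^m\frac{w(y_t)}{Z+B+\sum_{l=t}^mw(y_l)}.$$
Here $\beta_N(s)$ is the ratio of the $\mathrm{Bin}(N-m,K/N)$ and $\mathrm{Poisson}(K)$ probabilities at $s$. The variable $Z$ is the total weight of $N-m-s$ samples from $\pi(\cdot\mid A^c)$.

The product is convex and decreasing in $Z$, and $\mathbb EZ\le N/(N-K)$. For $s\ge1$, the top-$m$ responses outside $A$ have total weight at most $m\theta\le mB/s$. Jensen's inequality therefore gives
$$F'\ge\beta_N(s)\frac{(N)_m}{N^m}\Big(1-\frac KN\Big)^m\Big(1+\frac ms\Big)^{-m}F.$$

In the urn, $s$ is within $m$ of a $\mathrm{Poisson}(K)$ variable. Choose $K$ so that $s\in[K/2,2K]$ with probability at least $1-\delta/2$, and so that $(1+2m/K)^{-m}>1-\delta/2$. Since $\beta_N(s)\to1$ for each $s$, we have $F'\ge(1-\delta/2)F$ on this event once $N$ exceeds a bound independent of $w$. Thus $\int\min\{F,F'\}\ge1-\delta$. Marginalizing over $\omega$ proves the claim. ∎

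### A.3 Proof for Proposition 1

By (2) and Pinsker's inequality, it suffices to bound $\delta=\mathrm{TV}(g,h_\Theta)$ below, uniformly in $N>m$ and $\Theta$. We compare one first moment with one second moment.

Choose $f$ with $|f|\le1$, $\int fq\,d\pi=0$, and $\Delta:=\mathbb E_Df(y_1)>0$. Let $F(\mathbf y)$ be the average of $f(y_s)f(y_t)$ over $s\ne t$. Since $F$ is symmetric, $\mathbb E_DF=0$.

In cluster $c$, apply the distribution function of the arrival time of a response $y\sim\pi$ to make that time a uniform variable $U$. Put $\mu_c(t)=\mathbb E[f(y)\mid U<t]$. Let $c\sim\alpha$, and let $U_{(i)}$ be the order statistics of $N$ independent uniform variables. The fact on arrival times gives
$$\int f(y_1)h_\Theta=\mathbb E\,\mu_c(U_{(2)}),\qquad\int Fh_\Theta=\mathbb E\,\mu_c(U_{(m+1)})^2.$$
The first quantity is at least $\Delta-2\delta$, and the second is at most $2\delta$.

The ratio of the density of $U_{(2)}$ to that of $U_{(m+1)}$ is
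$$\frac{m!\,(1-t)^{m-1}}{(N-2)_{m-1}\,t^{m-1}}.$$
Since $N-m\ge N/(m+1)$, this ratio is at most $R=m!\,(2(m+1)/\Delta)^{m-1}$ for $t\ge\Delta/(2N)$. Also, $\Pr[U_{(2)}<\Delta/(2N)]\le\Delta/2$ by a union bound. By Cauchy-Schwarz,
$$\Delta-2\delta\le\Delta/2+\sqrt{2R\delta}.$$
This bounds $\delta$ below in terms of $\Delta$ and $m$. ∎

### A.4 Proof for Proposition 2

We isolate the factor of (1) that depends on the order:
$$P_{w_c}=\frac{\prod_{t\le m}p_t^c}{\psi_c},\qquad\psi_c=\prod_{t=1}^m\Big(1-\sum_{l<t}p_l^c\Big)\le1.\tag{4}$$
Since $\gamma_c^0\propto\gamma_c\psi_c$, we have $\gamma_c^0\ge\gamma_c\psi_c$. Hence
$$\mathrm{TV}(\gamma,\gamma^0)\le\sum_c(1-\psi_c)\le\sum_c\sum_{l\le m}(m-l)p_l^c.$$
For $l\le m$, we have $p_l^c\le w_c(y_l)/(w_c(y_l)+\sum_{i>m}w_c(y_i))$. The density of $y_l$ is at most $\Gamma$, so symmetry gives $\mathbb Ep_l^c\le\Gamma/(N-m+1)$. Summing proves the bound. ∎

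### A.5 Proof for Theorem 3

We split the likelihood into the choice of the annotated set and the choice of its order. The second part can gain only $O(k/N)$, which limits what the first part can lose.

**Decomposition.** Shuffle the $N$ responses into $x_1,\dots,x_N$ and condition on them. Let $p^c$ and $p^0$ be the vectors $(w_c(x_i))_i$ and $(q(x_i))_i$, normalized to sum to one. Then $\kappa^{-2}\le Np_i^0\le\kappa^2$.

Let $\sigma$ be the list of annotated indices and $S$ its underlying set. The conditional law of $S$ is $U(S)\propto\prod_{i\in S}p_i^0$. In particular, $U(i\in S)\le C/N$.

Let $Q$, $Q_c$, and $Q_0$ be the laws of the top-$m$ index list under $\Theta$, $w_c$, and $q$. Divergences from $U$ refer to the induced laws of the set. By (4), $Q_0(\sigma)=(1+O(1/N))\prod_{i\in S}p_i^0$. Thus $Q_0(S)/U(S)$ and $m!\,Q_0(\sigma\mid S)$ are both $1+O(1/N)$. Bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}(U\|Q_0)\le C/N^2$. Moreover,
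$$L_N(\Theta)-L_N^0=\mathbb E\Big[\mathrm{KL}(U\|Q_0)-\mathrm{KL}(U\|Q)+\log\frac{Q(\sigma\mid S)}{Q_0(\sigma\mid S)}\Big].$$

Put $e_c=\sum_{i\in S}|p_i^c-p_i^0|$, and take $N\ge4m\kappa^2$. By (4), $Q_c(\sigma\mid S)$ is proportional to $1/\psi_c$ as a function of the order.

- If $e_c\le1/4$, corresponding factors of $\psi_c$ and $\psi_0$ are at least $1/2$ and differ by at most $e_c$. So $\log(Q_c(\sigma\mid S)/Q_0(\sigma\mid S))\le4me_c$.
- If $e_c>1/4$, the same logarithm is at most $-\log Q_0(\sigma\mid S)\le Ce_c$.

The law $Q(\cdot\mid S)$ is a convex combination of the laws $Q_c(\cdot\mid S)$, so the order term is at most $C\sum_ce_c$. Put $\delta=\mathrm{TV}(U,Q)$. Averaging over $S$ and applying Pinsker's inequality gives
$$L_N(\Theta)-L_N^0\le\mathbb E\Big[-2\delta^2+\frac CN\sum_c\|p^c-p^0\|_1\Big]+\frac C{N^2}.\tag{5}$$

**Sampling with replacement.** Let $R=\sum_c\alpha_c(p^c)^{\otimes m}$. Let $\bar Q$ and $\bar U$ be the laws obtained by listing a set from $Q$ or $U$ in uniformly random order. By (4), $\bar Q\ge R$ on tuples without repeats. Therefore
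$$\mathrm{TV}(R,\bar Q)=R(\text{some repeat})\le\binom m2\sum_c\alpha_c\max_ip_i^c.$$
Let $M$ contain one maximizing index for each cluster. The last sum is at most $Q(S\cap M\ne\emptyset)\le\delta+Ck/N$. Also, $\mathrm{TV}(\bar Q,\bar U)=\delta$ and $\mathrm{TV}(\bar U,(p^0)^{\otimes m})\le C/N$. Hence
$$\mathrm{TV}\big(R,(p^0)^{\otimes m}\big)\le C(\delta+k/N).\tag{6}$$

**Part 1.** The first bound follows from (5), since $\|p^c-p^0\|_1\le2$. For $k=1$, (6) gives $\|p^1-p^0\|_1\le C(\delta+1/N)$. Substituting into (5) and maximizing over $\delta$ gives $C/N^2$.

**Part 2.** We may assume $k\le N$, since the left sides are at most one. By (5), $\mathbb E\delta^2\le Ck/N$.

For $z\in[0,1]^N$, test (6) against the function $(z_{i_1}-\langle p^0,z\rangle)(z_{i_2}-\langle p^0,z\rangle)$. It has mean zero under $(p^0)^{\otimes m}$, and mean $\sum_c\alpha_c\langle p^c-p^0,z\rangle^2$ under $R$. Thus
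$$\mathbb E\max_{z\in[0,1]^N}\sum_c\alpha_c\langle p^c-p^0,z\rangle^2\le C\sqrt{k/N}.$$
The density of $(x_1,\dots,x_N)$ is $\bar g\ge\kappa^{-m}$, so this bound also holds under $\pi^N$.

Taking $z_i=f(x_i)$ and applying Jensen's inequality proves the reward bound. Taking $z_i=1\{p_i^c>p_i^0\}$ gives $\alpha_c\mathbb E\|p^c-p^0\|_1^2\le C\sqrt{k/N}$. Finally,
$$\left|\frac{p_i^c}{p_i^c+p_l^c}-\frac{p_i^0}{p_i^0+p_l^0}\right|\le\frac{|p_i^c-p_i^0|+|p_l^c-p_l^0|}{p_i^0+p_l^0}.$$
Averaging over pairs gives $d(w_c)\le C\,\mathbb E\|p^c-p^0\|_1$, which proves the remaining bound.

**Part 3.** There are $\Delta>0$ and a set $G$ of positive measure on which the density of $y_1$ is at least $(1+\Delta)q$. Fix small constants $\lambda\le\pi(G)$ and $\tau\le1/2$, and let $s=\min\{k-1,N\}$. Choose disjoint sets $A_1,\dots,A_s\subseteq G$, each of measure $\lambda/N$. Their union $A$ has measure $\rho=s\lambda/N$.

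For $c\le s$, give cluster $c$ weight $\tau/N$, with $w_c=W$ on $A_c$ and $w_c=q$ elsewhere. Give the remaining weight to $q$. If no response lies in $A_c$, then $P_{w_c}=P_q$. If only $y_1$ does, then $P_{w_c}/P_q\to\sum_lq(y_l)/q(y_1)$ as $W\to\infty$.

Let $\mathcal E$ be the event that $y_1$ is the only response in some $A_c$. Put
$$T=1_{\mathcal E}\frac{\sum_{l>m}q(y_l)}{Nq(y_1)}\le\kappa^2,\qquad Z=\frac1N\sum_{l\le N}1_A(y_l).$$
The ratio of the mixture probability to $P_q$ is always at least $1-\tau$. As $W\to\infty$, its lower limit is at least $1+\tau(T-Z)$.

The probability that $y_1$ shares some $A_c$ with another response is at most $CsN(\lambda/N)^2=C\lambda\rho$. Therefore
$$\mathbb ET\ge\big((1+\Delta)(1-m/N)-C\lambda\big)\rho,\qquad\mathbb EZ\le(1+C/N)\rho,\qquad\mathbb E(T-Z)^2\le C\rho.$$
For small $\lambda$ and large $N$, we get $\mathbb E(T-Z)\ge\Delta\rho/2$. Fatou's lemma and the inequality $\log(1+x)\ge x-x^2$, valid for $x\ge-1/2$, now give
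$$V_N(k)-L_N^0\ge(\tau\Delta/2-C\tau^2)\rho.$$
Choose $\tau$ small, and note that $s\ge\min\{k/2,N\}$. ∎

### A.6 Proof for Theorem 4

We first replace clusters by urns, and then urns by clusters.

**Upper bounds.** In part 1, set $j=0$. Fix $\eta\in(0,1/2]$, and apply Lemma 7 to every cluster with $\delta=\eta^2/\Gamma$. This gives sets $A_c$ and urns $\xi_c$.

Let $G$ be the set of tuples with at most $j$ entries in each $A_c$. If $j=m$, then $G^c$ is empty. Otherwise,
$$D(G^c)\le\Gamma k\,2^m(K/N)^{j+1}\to0.$$
On $G$, we have $h_{\xi_c}^m=h_{\xi_c}^j$. Thus $h'=\sum_c\alpha_ch_{\xi_c}^j$ satisfies $\int_G(h_\Theta-h')_+\le\delta$. By (2) and Lemma 6, uniformly in $\Theta$,
$$L_N(\Theta)\le\mathbb E_D\log h'_\eta+3\eta+o(1).$$
Since $h'_\eta\in\mathcal H_j$, letting $\eta\to0$ gives the upper bound in part 2.

For part 1, let $\varphi_c$ be the reservoir density of $\xi_c$, and put $\zeta=\eta^{1/m}$. Then
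$$\sum_c\alpha_c\big((1-\zeta)\varphi_c+\zeta\big)^{\otimes m}\ge(1-\zeta)^mh'+\eta\ge(1-\zeta)^mh'_\eta.$$
So $\mathbb E_D\log h'_\eta\le\ell_k-m\log(1-\zeta)$, and we again let $\eta\to0$.

**Lower bound in part 1.** In the definition of $\ell_k$, we may restrict to densities bounded above and away from zero. Indeed, replacing $\varphi_c$ by $(1-\zeta)\varphi_c+\zeta$ loses at most $-m\log(1-\zeta)$. Truncating from above then loses arbitrarily little by monotone convergence, and renormalizing only increases the value.

For such densities, take $w_c=\varphi_c$. Then $H_\Theta\to\sum_c\alpha_c\varphi_c^{\otimes m}$ almost surely, and $\log H_\Theta$ is bounded. The expectations therefore converge.

**Lower bound in part 2.** Call an urn *regular* if $\varphi$ and the ball masses are bounded above and away from zero, and $\lambda(y)=\Lambda_y((0,\infty))$ is bounded. By perturbing $\varphi$ in $L^1$ and restricting $\Lambda$, we can couple any urn to a regular one so that their draws agree with probability arbitrarily close to one. By Lemma 6 with $G=\mathcal Y^m$, it suffices to show
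$$\liminf V_N(k)\ge\mathbb E_D\log h'_\eta$$
for every $\eta\in(0,1/2]$ and every convex combination $h'=\sum_{i\le s}\beta_ih_{\xi_i}^j$ with regular urns.

*One random cluster.* Fix a regular urn and take $N$ large. For each $y$, define a law $\nu_y$ on weights. It gives the value $\varphi(y)$ with probability $1-\lambda(y)/N$. It gives the value $Na$, called a *spike*, with probability $\Lambda_y(da)/N$.

Partition $\mathcal Y$ into $N^3$ cells of equal measure, and attach an independent uniform variable to each cell. Let $w(y)$ be the quantile of $\nu_y$ at the variable attached to the cell of $y$. With probability at least $1-\Gamma/N$, the $N$ responses lie in different cells. Conditional on such responses, the weights $w(y_l)$ are independent with laws $\nu_{y_l}$. The following calculations use this conditional law.

Let $X=(N)_mP_w$ if at most $j$ of the weights $w(y_1),\dots,w(y_m)$ are spikes, and let $X=0$ otherwise. Each non-spike factor in (1) is at most $C/N$, so
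$$0\le X\le CN^j.\tag{7}$$

*Its conditional mean.* Put $Z_N=N^{-1}\sum_{l>m}w(y_l)$, which is bounded away from zero. Sum over the set $J$ of spike positions. Each spike contributes a factor $N$ through its weight and a factor $1/N$ through its probability. So, up to a factor $1+O(1/N)$, the conditional mean of $X$ is the sum over $|J|\le j$ of the mean of (3), with $1+B$ replaced by $Z_N$.

For $z>0$, the conditional Laplace transform of $Z_N$ is
$$\prod_{l=m+1}^N\Big(1+\frac1N\Big[-z\varphi(y_l)+\int(e^{-za}-1)\Lambda_{y_l}(da)\Big]+O(N^{-2})\Big).$$
By the strong law, this converges to
$$\exp\Big(-z+\int(e^{-za}-1)\,d\Lambda\Big)=\mathbb Ee^{-z(1+B)},$$
almost surely and simultaneously for all rational $z>0$. Hence the conditional law of $Z_N$ converges weakly to the law of $1+B$. Expression (3) is a bounded continuous function of this argument away from zero. Therefore the conditional mean of $X$ tends to $h_\xi^j(\mathbf y)$ in probability.

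*The mixture.* For each $\xi_i$, draw $n=\lfloor(k-1)/s\rfloor$ independent random clusters, each with weight $(1-\eta)\beta_i/n$. Give weight $\eta$ to a constant score. Let $\bar X_i$ be the average of $X$ over the $i$-th group.

By (7), the conditional variance of $\bar X_i$ is at most $CN^j/n$ times its conditional mean. It tends to zero in probability because $k/N^j\to\infty$. Thus
$$H_\Theta\ge\eta+(1-\eta)\sum_i\beta_i\bar X_i\longrightarrow h'_\eta(\mathbf y)\quad\text{in probability}.$$
Since $H_\Theta\ge\eta$, Fatou's lemma gives $\liminf\mathbb E_\Theta L_N(\Theta)\ge\mathbb E_D\log h'_\eta$. Every realization has at most $k$ clusters, so the same bound holds for $V_N(k)$. ∎

### A.7 Proof for Theorem 5

The idea is that a good mixture of urns must draw balls, and an urn cannot control how many it draws.

We begin with the two ends. By the law of large numbers, $L_N^0\to\mathbb E_D\log q^{\otimes m}=m\int q\log q\,d\pi$. Theorems 3 and 4 with $k=\lfloor N^{1/2}\rfloor$ show that this limit is $v_0$. With $k=\lfloor N^{3/2}\rfloor$, they give $\Delta:=v_1-v_0>0$. Proposition 1 and Theorem 4 give $v_m<I$.

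Now fix $1\le j<m$. Take any finite mixture of urns whose density $h^j$ satisfies $\mathbb E_D\log h^j\ge v_0+\Delta/2$. Write $h^i$ for its density at each level $i$.

Discard null cells of the partition, and resample every label from $\pi$ conditioned on its cell. Independent relabeling preserves Poisson processes, so the result is again a mixture of urns. Each $h^i$ is replaced by its averages over products of cells. By Jensen's inequality, $\mathbb E_D\log h^j$ does not decrease. We may therefore assume $h^{j+1}\le\Gamma_1$, where $\Gamma_1^{-1/m}$ is the smallest measure of a cell.

Let $\rho_i$ be the probability that exactly $i$ balls are drawn. By the fact on arrival times, this count is $\mathrm{Bin}(m,\beta)$ for a random $\beta\in[0,1]$.

Since $h^0$ is symmetric, $\mathbb E_D[h^0/q^{\otimes m}]=\rho_0\le1$. Using $\log x\le x-1$ and $g\le m!\,q^{\otimes m}$, we obtain
$$\frac\Delta2\le\mathbb E_D\frac{h^j}{q^{\otimes m}}-1\le m!\,(\rho_1+\dots+\rho_j)\le m!\,m^2\,\mathbb E[\beta(1-\beta)].$$
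The last step is a union bound over pairs of trials, since these outcomes include both a ball and a reservoir draw. By Jensen's inequality,
$$\rho_{j+1}\ge\mathbb E[\beta^m(1-\beta)^m]\ge\Big(\frac{\Delta}{2\,m!\,m^2}\Big)^m=:c_1.$$
Finally,
$$\mathbb E_D\log h^{j+1}-\mathbb E_D\log h^j\ge\mathbb E_D\frac{h^{j+1}-h^j}{h^{j+1}}\ge\frac{c_1\min g}{\Gamma_1}.$$
The right side is positive and does not depend on the mixture. Taking the supremum gives $v_{j+1}>v_j$. ∎
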